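# Randomized-Trial Rates for Individualized Treatment Rules from Nearly Greedy Rule-Adaptive Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

In a sequentially rule-adaptive trial, the $i$th patient receives the treatment currently estimated to be best, except with a small probability $\epsilon_i$. Existing model-free guarantees for the rule learnt from such a trial deteriorate as $\epsilon_i$ decreases. We show that in regular problems this loss can be removed without changing the trial. The interim rules fluctuate around the optimal rule, and we prove that these fluctuations give the optimal treatment a cumulative assignment probability of order $n$ at every covariate value. A new analysis of the same data then attains the rate of a fully randomized trial of $n$ patients, for every nonincreasing schedule with $n\epsilon_n\uparrow\infty$. For linear rules with a locally quadratic value function, the test regret is $O_p(n^{-2/3})$, even if only $O_p(\log^2n)$ patients are assigned against the interim rule. No design has a better minimax rate, while the usual inverse-weighted estimator has regret of order at least $(n\epsilon_n)^{-2/3}$.

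**Keywords:** Change of measure, contextual bandit, outcome weighted learning, Poisson process, sequential decision making

## 1. Introduction

An individualized treatment rule (ITR) selects a treatment from a patient's characteristics. A trial designed to learn one serves both its own participants, the training set, and future patients, the test set. Gao, Liu and Zeng (2022) proposed the sequentially rule-adaptive trial (SRAT) to balance these interests. It refits an ITR by outcome weighted learning (OWL; Zhao et al., 2012) after each patient and departs from that rule with probability about $\epsilon_i$. Their main theorem bounds the test regret by $O_p(\epsilon_n^{-2}n^{-1/2}\log^{3/2}n)$, which is informative only if $\epsilon_n$ decays more slowly than $n^{-1/4}$.

Sharper bounds are available. For polynomial schedules, Bibaut et al. (2021) obtained the rate $(n\epsilon_n)^{-1/2}$, and faster powers of $n\epsilon_n$ under margin conditions. Zhan et al. (2024) obtained $(\sum_i\epsilon_i)^{-1/2}$ up to logarithms, with a matching lower bound for the worst design and population. Whitehouse et al. (2026) proved the rate $o((n\epsilon_n)^{-1/2})$ for each fixed population and polynomial schedule. Jin et al. (2022) needed overlap only for the optimal rule. Under SRAT, however, the optimal treatment has probability of order $\epsilon_i$ wherever the interim rule errs, so their bound also depends on the schedule.

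This dependence can be avoided by changing the design (Dudík et al., 2011; Girard et al., 2025) or by assuming a correct reward model (Bastani et al., 2021). We do neither. We prove that, under regularity conditions, SRAT explores through the errors of its own interim rule. The estimated boundary spends a positive fraction of the trial on each side of the optimal boundary, so patients who follow it supply the comparisons that are needed. Schaul et al. (2022) observed a related effect empirically in deep reinforcement learning.

The table gives the resulting rates, in probability, for the linear rules of Example 1 with $\beta=1$. The first two rows hold under weaker assumptions, and their additional logarithmic factors are omitted.

| Test regret | $\epsilon_n\asymp n^{-1/6}$ | $\epsilon_n\asymp n^{-1/2}$ | $\epsilon_n\asymp(\log n)/n$ |
|---|---|---|---|
| Bound of Gao et al. (2022) | $n^{-1/6}$ | none | none |
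| Worst-case order $(\sum_i\epsilon_i)^{-1/2}$ | $n^{-5/12}$ | $n^{-1/4}$ | $(\log n)^{-1}$ |
| Final OWL rule, lower bound (Theorem 7) | $n^{-5/9}$ | $n^{-1/3}$ | $(\log n)^{-2/3}$ |
| **Theorem 1** | $n^{-2/3}$ | $n^{-2/3}$ | $n^{-2/3}$ |

The main step is to steer the interim rule to either side of the optimum by perturbing the randomization, at a bounded cost in Kullback–Leibler divergence. This is a change of measure in the tradition of Lai and Robbins (1985). We repeat it over successive periods, using the weighting device of Hairer and Mattingly (2011). The final estimator combines known ideas: time-averaged propensities, used by Strehl et al. (2010) for nonadaptive logs, pessimism as in Jin et al. (2022), the soft local times of Popov and Teixeira (2015), and the selection method of Lepski (1990).

Section 2 describes the trial and the estimator, and Section 3 states the results. Sections 4 and 5 cover implementation and limitations. Proofs are in the appendices.

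## 2. Methodology

The record of patient $i$ is $Z_i=(X_i,A_i,R_i)$, and $\mathcal G_i=\sigma(Z_1,\dots,Z_i)$. The covariate $X_i\in\mathcal X\subset\mathbb R^d$ has law $P$ and is independent of the past. The treatment $A_i\in\{-1,1\}$ is drawn with probabilities $\pi_i(a\mid X_i)$, where the function $\pi_i$ is known and determined by earlier records. Given the past and $(X_i,A_i)=(x,a)$, the reward $R_i\in[0,1]$ has a law depending only on $(x,a)$, with mean $\mu_a(x)$. Put $\Delta=\mu_1-\mu_{-1}$.

Let $\nu$ be twice the law of one record under a fair coin, and write $\pi_i(z)=\pi_i(a\mid x)$ for $z=(x,a,r)$. Given $\mathcal G_{i-1}$, the record $Z_i$ has density $\pi_i$ with respect to $\nu$. We write $Ph$ and $\nu h$ for integrals.

A rule $f:\mathcal X\to[-1,1]$ recommends treatment 1 with probability $(1+f)/2$. Its value is
$$\mathcal V(f)=\nu g_f,\qquad g_f(z)=r\{1+af(x)\}/2.$$
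Let $f^*$ maximize $\mathcal V$ over a class $\mathcal F$. The test regret is $\operatorname{Reg}(f)=\mathcal V(f^*)-\mathcal V(f)$. We assume that suprema can be taken over countable subclasses and that optimizers are chosen measurably.

### 2.1 The Trial and Its Interim Rules

Let $\phi(x)=(1-x)_+$. After patient $i$, OWL minimizes
$$\sum_{j\le i}\frac{R_j}{\pi_j(Z_j)}\,\phi\{A_ju(X_j)\}\tag{1}$$
over a class $\mathcal U$ of decision functions $u$. The interim rule $\hat f_i$ is the sign of the minimizer, and $\hat f_0$ is arbitrary. SRAT gives patient $i$ the treatment $\hat f_{i-1}(X_i)$ with high probability. Gao et al. (2022) report $\hat f_n$ at the end. We change only this last step.

### 2.2 Learning Algorithm for the Final ITR

**Algorithm 1: Final analysis at level $m$**

1. Draw independent standard exponential variables $\xi_1,\dots,\xi_n$, independently of the trial.
2. Put $G_i(z)=\sum_{j\le i}\xi_j\pi_j(z)$, and retain patient $i$ if $G_i(Z_i)\le m$.
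3. Return a maximizer $\tilde f_m$ over $\mathcal F$ of
$$\hat{\mathcal V}_m(f)=\frac1m\sum_{i\le n}g_f(Z_i)\,\mathbb 1\{G_i(Z_i)\le m\}.$$

Thus each covariate–treatment pair contributes data until it has accumulated about $m$ units of assignment probability. No inverse weights are used.

The level can also be selected from the data, given a rate exponent $\kappa\in[1/2,1)$. For $n\ge6$, let $m_j=2^{-j}n$, and let $L$ be the largest $j$ with $m_j\ge3j$. For $1\le j\le L$, define
$$\mathcal C_j=\Big\{f\in\mathcal F:\hat{\mathcal V}_{m_j}(f)\ge\sup_{\mathcal F}\hat{\mathcal V}_{m_j}-j\,m_j^{-\kappa}\Big\}.$$
Take the smallest $j$ for which $\mathcal C_j\cap\dots\cap\mathcal C_L$ is nonempty, and let $\tilde f$ be any member of this intersection.

## 3. Theoretical Results

### 3.1 Guarantee for the Test Set

Fix a constant $K\ge1$. For $\pm1$-valued rules, let $\rho(f,f')=P(f\ne f')$.

**Assumption 1 (Design)** *The deterministic sequence $\epsilon_i\in(0,1/2]$ is nonincreasing, and $i\epsilon_i$ is nondecreasing and tends to infinity. For all $i,x,a$,*
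$$\pi_i(a\mid x)\ge\epsilon_i,\quad \pi_i(-\hat f_{i-1}(x)\mid x)\le K\epsilon_i,\quad \pi_i(\hat f_{i-1}(x)\mid x)\ge1/K,\quad \mu_a(x)\ge1/K.$$

This covers the $\epsilon$-greedy design SRAT-E. A pilot trial of fixed size is absorbed by enlarging $K$. The condition on $\mu_a$ can be met by shifting and rescaling the rewards before the trial.

**Assumption 2 (Regular optimum)** *The rules in $\mathcal F$ are $\pm1$-valued, and $\mathcal F$ has VC dimension at most $K$. For some $\beta>0$ and all $f\in\mathcal F$,*
$$K^{-1}\rho(f,f^*)^{1+\beta}\le\operatorname{Reg}(f)\le K\rho(f,f^*)^{1+\beta}.\tag{2}$$
*For each $s>0$ there is a set $W_s$ with $P(W_s)\le Ks$, outside which every $f\in\mathcal F$ with $\rho(f,f^*)\le s$ agrees with $f^*$.*

**Assumption 3 (Interim rule)** *One of the following holds.*

*(a) Sign functions. Assumption 2 holds and $\mathcal U=\mathcal F$. The space $\mathcal X$ is a union of at most $K$ sets $\mathcal X_l$. For each $l$ and $0<s\le1/K$, there is $f_{l,s}\in\mathcal F$ with $2s/K\le\rho(f_{l,s},f^*)\le s$ such that every $f\in\mathcal F$ with $\rho(f,f_{l,s})\le s/K$ agrees with $f^*$ on $\mathcal X_l$.*

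*(b) Linear functions. On $\mathcal X$ we have $x_1=1$ and $|x|\le K$. The class is $\mathcal U=\{\theta^\top x:\theta\in\Theta\}$ with $\Theta$ compact and convex, and $\mathcal F=\operatorname{sign}\mathcal U$. The hinge risk $\mathcal L(\theta)=\nu[r\phi(a\theta^\top x)]$ has an interior minimizer $\theta^*$ with $f^*=\operatorname{sign}(\theta^{*\top}x)$, and*
$$\mathcal L(\theta^*+w)=\mathcal L(\theta^*)+\tfrac12w^\top\Gamma w+o(|w|^2).$$
*Both $\Gamma$ and $\Sigma=P[xx^\top\mathbb 1\{|\theta^{*\top}x|\le1/2\}]$ are positive definite.*

**Theorem 1** *Let Assumptions 1 and 3 hold. Put $\kappa=(1+\beta)/(1+2\beta)$ if Assumption 2 holds, and $\kappa=1/2$ otherwise. There are constants $C,\gamma>0$, free of $n$, such that for all $m>0$ and $\delta\ge1$,*
$$\mathbb P\{\operatorname{Reg}(\tilde f_m)>C(\delta/m)^\kappa\}\le2e^{-\delta}+C(m/n)^\gamma.\tag{3}$$
*Moreover, for all $n\ge6$ and $y>0$,*
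$$\mathbb P\{\operatorname{Reg}(\tilde f)>y\,n^{-\kappa}\}\le Cy^{-\gamma/2}.\tag{4}$$
*In particular, $\operatorname{Reg}(\tilde f)=O_p(n^{-\kappa})$ for every schedule allowed by Assumption 1.*

**Remark 2** The schedule enters only the constant $C$, through the time at which $i\epsilon_i$ first exceeds a fixed number. In case (a), $\gamma$ depends only on $K$ and $\beta$, and $C$ only on these and the schedule. The bounds are then uniform over populations.

**Remark 3** The estimator $\tilde f_m$ does not use $\beta$. For any $\ell_n\to\infty$, the choice $m=n/\ell_n$ gives regret $O_p((\ell_n/n)^\kappa)$.

**Example 1** Let $P$ have a density bounded above and away from zero on a convex body $\mathcal X$. Let $\mathcal U=\mathcal F$ be the halfspace rules, and let the boundary of $f^*$ meet the interior of $\mathcal X$. Choose coordinates $x=(x',x_d)$ with $f^*=\operatorname{sign}(x_d)$.

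By compactness, rules close to $f^*$ have the form $f_q=\operatorname{sign}\{x_d-q(x')\}$ with $q$ affine and small. For these, $\rho(f_q,f_{q'})\asymp\|q-q'\|_\infty$. The upper bound follows from the bounded density. The lower bound follows by integrating over a small cylinder inside $\mathcal X$, since all norms on affine functions are equivalent. We may therefore take $W_s=\{|x_d|\le Cs\}$, $\mathcal X_\pm=\{f^*=\pm1\}$ and $f_{\pm,s}=\operatorname{sign}(x_d\pm cs)$.

So Assumption 3(a) holds whenever (2) does. Integration gives (2) if $f^*(x)\Delta(x)\asymp|x_d|^\beta$. A linear treatment effect has $\beta=1$, whatever the main effect. Condition (2) also holds with $\beta=1$ if $f^*$ is merely the unique best linear rule and $q\mapsto\mathcal V(f_q)$ has a nonsingular Hessian at zero, as in Kim and Pollard (1990).

**Example 2** Case (b) is the linear support vector machine, when it targets the best linear rule. For instance, let $x=(1,x_2)$ with $x_2$ uniform on $[-1,1]$, let $\mu_a(x)=1/2+ax_2/4$, and let $\Theta$ be a large ball. Symmetry and differentiation give $\theta^*=(0,c)$ with $c>1$. The matrix $\Gamma$ is a positive combination of $xx^\top$ at $x_2=\pm1/c$, so it is positive definite.

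The proof of Theorem 1 rests on the cumulative assignment probability
$$N(z)=\sum_{i\le n}\pi_i(z),\qquad N_*=\operatorname*{ess\,inf}_{z:\ af^*(x)>-1}N(z),$$
where the essential infimum is under $\nu$. Thus $N_*$ is the least exposure that any covariate value has to the treatment recommended by $f^*$. Forced exploration guarantees only $N_*\ge\sum_i\epsilon_i$. Our central result is that $N_*$ has order $n$.

**Theorem 4** *Under Assumptions 1 and 3, there are $C>0$ and $\gamma\in(0,1]$ such that*
$$\mathbb P(N_*<m)\le C(m/n)^\gamma\qquad\text{for all }n,m\ge1.$$

The following tool converts exposure into accuracy. Let $J=\int_0^1\{1+\log N_{[\,]}(\eta,\mathcal F,L_2(P))\}^{1/2}d\eta$ be the bracketing integral. For a $\pm1$-valued class of VC dimension at most $v$, where $v\ge1$, one may instead take $J=\sqrt v$.

**Lemma 5** *Consider any design, and let $\delta\ge1$ and $m\ge3\delta$. Outside an event of probability at most $2e^{-\delta}$, the inequality $N_*\ge2m$ implies*
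$$\hat{\mathcal V}_m(f)-\hat{\mathcal V}_m(f^*)\le-\tfrac12\operatorname{Reg}(f)+\tau\qquad\text{for all }f\in\mathcal F,\tag{5}$$
*where $\tau=C(J+\sqrt\delta)/\sqrt m$ and $C$ is universal. Under Assumption 2 one may take $\tau=C(\delta/m)^{(1+\beta)/(1+2\beta)}$, with $C=C(K,\beta)$.*

**Remark 6** Suppose only that $\pi_i\ge\epsilon_i$ and $J<\infty$, as in Gao et al. (2022). Taking $m=\frac12\sum_i\epsilon_i$ gives $\operatorname{Reg}(\tilde f_m)\le C(J+\sqrt\delta)(\sum_i\epsilon_i)^{-1/2}$ with probability at least $1-2e^{-\delta}$. So Algorithm 1 retains the known worst-case order without our regularity conditions.

### 3.2 Lower Bounds

The next result shows that a change of estimator is necessary and that the rate in case (a) is optimal. Its second part uses the standard two-point construction for thresholds; see Castro and Nowak (2008).

**Theorem 7** *Let $\beta>0$ and $\kappa=(1+\beta)/(1+2\beta)$.*

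*(i) Under Assumptions 1 and 3(a), there is $c>0$ such that for all large $n$,*
$$\mathbb P\{\operatorname{Reg}(\hat f_n)\ge c(n\epsilon_n)^{-\kappa}\}\ge c.$$

*(ii) Let $\mathcal U=\mathcal F$ be the threshold rules on $[-1,1]$. There are $K,c>0$, depending only on $\beta$, with the following property. For every $n$, every design and every estimator $\check f$, some population satisfying Assumption 3(a) and $\mu_a\ge1/K$ has $\mathbb P\{\operatorname{Reg}(\check f)\ge cn^{-\kappa}\}\ge c$.*

### 3.3 Consequences for the Tradeoff Between Training and Test Values

Gao et al. (2022) define the training regret as $n^{-1}\sum_i\{\mathcal V(\hat f_{i-1})-R_i\}$. Their bounds balance it against the test regret at the rate $n^{-1/6}$, up to logarithms. The test bound $(n\epsilon_n)^{-1/2}$ moves the balance to $n^{-1/3}$. Under our assumptions the two rates no longer compete.

**Corollary 8** *Let Assumptions 1 and 3 hold with $\epsilon_n=O(n^{-1/2})$. Then the training regret is $O_p(n^{-1/2})$, and the test regret of $\tilde f$ is $O_p(n^{-\kappa})$ with $\kappa\ge1/2$.*

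This training regret measures the cost of departing from the interim rules. The participants still bear the errors of those rules, which Algorithm 1 does not alter.

## 4. Implementation

Algorithm 1 needs the past assignment functions as well as the realized propensities. For SRAT-E it suffices to store the interim rules and the schedule. Computing all the $G_i(Z_i)$ takes $O(n^2)$ rule evaluations. For $\pm1$-valued rules, the last step is a reward-weighted 0–1 classification problem, also in case (b). For halfspaces in fixed dimension it can be solved in polynomial time by enumeration.

## 5. Discussion

In regular problems, a nearly greedy SRAT supports the same test rate as a randomized trial of the same size. The gain comes from comparing patients enrolled at different times, so it relies on the absence of time trends.

Theorem 1 uses regularity conditions beyond those of Gao et al. (2022), and so does not conflict with the lower bound of Zhan et al. (2024). Its rate holds in probability, with a polynomial tail. Our exponent $\gamma$ may be very small, and we claim neither the same rate in expectation nor useful constants for small trials. Finding the best $\gamma$ and treating nonparametric boundaries are left for future work.

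## Appendix A. Preliminaries

The first three lemmas are quoted results. Constants in this appendix are universal.

**Lemma 9 (Popov and Teixeira, 2015, Proposition 4.1)** *Let $\Pi$ be a Poisson process of pairs (record, positive height) with intensity $\nu\otimes\mathrm{Leb}$. Let $\pi$ be a probability density with respect to $\nu$, and let $\xi$ be the least number such that the graph of $\xi\pi$ meets $\Pi$. Almost surely it meets a single point $(Z,\xi\pi(Z))$. The variables $Z$ and $\xi$ are independent, $Z$ has density $\pi$, and $\xi$ is standard exponential. The other points, lowered by $\xi\pi$, form a copy of $\Pi$ independent of $(Z,\xi)$.*

Let $\nu_mh$ be $m^{-1}$ times the sum of $h(z)$ over the points of $\Pi$ of height at most $m$.

**Lemma 10 (Reynaud-Bouret, 2003, Corollary 2)** *Let $\mathcal H$ be a countable class bounded by 1, and let $D=\sup_{\mathcal H}|(\nu_m-\nu)h|$. With probability at least $1-e^{-\delta}$,*
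$$D\le2\mathbb ED+C\Big\{\big(\delta\sup_{\mathcal H}\nu h^2/m\big)^{1/2}+\delta/m\Big\}.$$

**Lemma 11 (van der Vaart and Wellner, 1996, Theorems 2.6.4, 2.14.1 and 2.14.2)** *For $k$ i.i.d. observations, consider the expected supremum of the absolute centered sums over a class of functions. For the class $\{F\mathbb 1_S:S\in\mathcal S\}$, where $F$ is fixed and $\mathcal S$ has VC dimension at most $v$, it is at most $C\sqrt{vk}\,\|F\|_2$. For a class bounded by 1 with bracketing integral $J$, it is at most $CJ\sqrt k$.*

We also use two inequalities valid for every event $E$:
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(E)\log\frac1{\mathbb P(E)}-\log2,\qquad \mathbb P(E)+\mathbb Q(E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb Q\|\mathbb P)}.\tag{6}$$
The first follows from data processing and the second from Tsybakov (2009, Lemma 2.6).

The next lemma replaces weights by random retention, as in Zadrozny et al. (2003).

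**Lemma 12** *Let $\epsilon\le1/2$. For $t_0<i\le t$, let $e_i$ be $\mathcal G_i$-measurable with*
$$|e_i|\le1/\epsilon,\qquad\mathbb E(|e_i|\mid\mathcal G_{i-1},X_i)\le3,\qquad\mathbb E(e_i\mid\mathcal G_{i-1},X_i)=\vartheta(X_i),$$
*where $\vartheta$ is a fixed function. If $\mathcal S$ is a class of subsets of $W$ with VC dimension at most $v$, then*
$$\mathbb E\Big[\sup_{S\in\mathcal S}\Big|\sum_{t_0<i\le t}\{e_i\mathbb 1_S(X_i)-P(\vartheta\mathbb 1_S)\}\Big|\ \Big|\ \mathcal G_{t_0}\Big]\le C\sqrt{vtP(W)/\epsilon}.$$

**Proof** Put $b=2/\epsilon\ge4$ and $p_i=\mathbb E(|e_i|\mid\mathcal G_{i-1},X_i)/b$. Using auxiliary randomness, set $e_i'=b\operatorname{sign}(e_i)$ with probability $|e_i|/b$. Otherwise, set $e'_i=\pm b$ with a fair sign with probability $(3/b-p_i)/(1-p_i)$, and $e_i'=0$ in the remaining case.

Given the whole trial, $e_i'$ has mean $e_i$. By Jensen's inequality, replacing $e_i$ by $e_i'$ can only increase the expectation to be bounded.

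Given $X_i$ and the past, including the past auxiliary variables, $e_i'$ equals $\pm b$ with probabilities $\{3\pm\vartheta(X_i)\}/(2b)$. So the pairs $(X_i,e_i')$ are i.i.d. and independent of $\mathcal G_{t_0}$. Apply Lemma 11 with $F=e'\mathbb 1_W$, for which $\|F\|_2^2=3bP(W)$. ∎

## Appendix B. Proof of Theorem 4

In case (b), put $\mathcal X_l=\{f^*=l\}$ for $l=\pm1$. In both cases define
$$E_{l,T}=\{\hat f_t=f^*\text{ on }\mathcal X_l\text{ for all }2T\le t\le3T\}.$$
The variable $Y_T$ below measures the noise accumulated in (1) by time $T$.

**Lemma 13** *There are constants $C_0>0$ and $\lambda\in(0,1)$, and nonnegative $\mathcal G_T$-measurable variables $Y_T$, such that*
$$\mathbb EY_T\le C_0,\qquad\mathbb E(Y_{3T}\mid\mathcal G_T)\le\lambda Y_T+C_0.\tag{7}$$
*For each $y>0$ there are $p>0$ and $T_*$ such that, for all $l$ and $T\ge T_*$,*
$$\mathbb P(E_{l,T}\mid\mathcal G_T)\ge p\quad\text{on }\{Y_T\le y\}.\tag{8}$$

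**Proof** *A perturbed trial.* Condition on $\mathcal G_T$, and fix a function $\zeta$ with $|\zeta|\le1/(2K)$. Let $\mathbb Q$ be the law of patients $T+1,\dots,3T$ when treatments are drawn with probabilities
$$\pi_i'(a\mid x)=\pi_i(a\mid x)+a\,\omega_i(x),\qquad \omega_i(x)=\zeta(x)\Big/\sum_{a'}\frac{\mu_{a'}(x)}{\pi_i(a'\mid x)}.$$
The $\pi_i$ and the interim rules remain the same functions of the records. In particular, (1) still uses the weights $1/\pi_i$.

Since $\mu_a\ge1/K$, we have $|\omega_i(x)|\le K|\zeta(x)|\pi_i(1\mid x)\pi_i(-1\mid x)$. Hence $\pi_i'/\pi_i\in[1/2,3/2]$, and direct calculation gives
$$\mathbb E_{\mathbb Q}\Big[\frac{A_iR_i}{\pi_i(Z_i)}\Bigm|\mathcal G_{i-1},X_i\Big]=(\Delta+\zeta)(X_i),\qquad\mathbb E_{\mathbb Q}\Big[\frac{R_i}{\pi_i(Z_i)}\Bigm|\mathcal G_{i-1},X_i\Big]\le3.\tag{9}$$
The actual trial is the case $\zeta=0$.

The divergence of $\pi_i'(\cdot\mid x)$ from $\pi_i(\cdot\mid x)$ is at most the chi-square divergence, which satisfies
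$$\frac{\omega_i(x)^2}{\pi_i(1\mid x)\pi_i(-1\mid x)}\le K^3\epsilon_T\zeta(x)^2.$$
By the chain rule, the divergence of $\mathbb Q$ from $\mathbb P(\cdot\mid\mathcal G_T)$ is at most $2K^3T\epsilon_TP\zeta^2$. So (6) yields
$$\mathbb Q(E)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P(E\mid\mathcal G_T)\ge\tfrac14\exp(-4K^3T\epsilon_TP\zeta^2).\tag{10}$$
We will also use $\epsilon_T/3\le\epsilon_{3T}\le\epsilon_T$, which follows from Assumption 1.

*Case (a): proof of (7).* Put
$$h_f=g_f-g_{f^*}=-raf^*\mathbb 1\{f\ne f^*\}.$$
Since $r\phi(af)=2r-2g_f$, the rule $\hat f_t$ maximizes $S_t(f)=\sum_{i\le t}h_f(Z_i)/\pi_i(Z_i)$. Let $M_{t_0,t}(f)$ be the sum of these terms over $t_0<i\le t$, each centered at its conditional mean given $\mathcal G_{i-1}$ under the law in use. Define
$$\|M\|_s=\sup_f\frac{|M(f)|}{\rho(f,f^*)\vee s}.$$
Apply Lemma 12 with $e_i=-f^*(X_i)A_iR_i/\pi_i(Z_i)$ to the sets $\{f\ne f^*\}$ with $\rho(f,f^*)\le2^ks$. These lie in $W_{2^ks}$, and (9) verifies the hypotheses. Under $\mathbb P$, and under $\mathbb Q$ when $t_0=T$, we get
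$$\mathbb E(\|M_{t_0,t}\|_s\mid\mathcal G_{t_0})\le\sum_{k\ge0}\frac{CK\sqrt{t2^ks/\epsilon_t}}{2^{k-1}s}\le C_0\sqrt{\frac t{\epsilon_ts}}.\tag{11}$$
Here $C_0$ does not depend on $\zeta$.

Let $s_t=(t\epsilon_t)^{-1/(1+2\beta)}$, so that $\sqrt{t/(\epsilon_ts_t)}=ts_t^\beta$. Set $Y_T=\|M_{0,T}\|_{s_T}/(Ts_T^\beta)$. We have $1\le s_T/s_{3T}\le3^{1/(1+2\beta)}$ and $\|M\|_{s_{3T}}\le(s_T/s_{3T})\|M\|_{s_T}$. Therefore
$$Y_{3T}\le\frac13\Big(\frac{s_T}{s_{3T}}\Big)^{1+\beta}Y_T+\frac{\|M_{T,3T}\|_{s_{3T}}}{3Ts_{3T}^\beta}.$$
With (11), this gives (7) for $\lambda=3^{-\beta/(1+2\beta)}$.

*Case (a): proof of (8).* Write $s=s_T$ and $f^\circ=f_{l,s}$, and set
$$y'=y+6C_0,\qquad B=3K+2y',\qquad\Lambda=(KB)^{1/\beta},$$
$$W=W_{\Lambda s},\qquad H=KB\Lambda s^\beta,\qquad\zeta=Hf^\circ\mathbb 1_W.$$
Since $s_T\to0$, we have $s\le1/K$ and $|\zeta|\le1/(2K)$ for large $T$. Also $T\epsilon_TP\zeta^2\le K^3B^2\Lambda^3$, which is free of $T$.

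By (11), $\mathbb E_{\mathbb Q}\|M_{T,3T}\|_s\le3C_0Ts^\beta$. The process $\|M_{T,t}\|_s$ is a $\mathbb Q$-submartingale. On $\{Y_T\le y\}$, Doob's inequality therefore gives, with $\mathbb Q$-probability at least $1/2$,
$$\max_{T\le t\le3T}\|M_{0,T}+M_{T,t}\|_s\le y'Ts^\beta.\tag{12}$$
By (9),
$$S_t(f)=-t\operatorname{Reg}(f)+\tfrac12(t-T)P[\zeta(f-f^*)]+M_{0,T}(f)+M_{T,t}(f).$$
Suppose (12) holds. Let $t\in[2T,3T]$, $f=\hat f_t$ and $\rho=\rho(f,f^*)$. Dividing $S_t(f)\ge S_t(f^\circ)$ by $T$ and using (2) gives
$$\frac{\rho^{1+\beta}}K+H\,P(W\cap\{f\ne f^\circ\})\le3Ks^{1+\beta}+2y's^\beta(\rho\vee s)\le Bs^\beta(\rho\vee s).$$
The first term on the left forces $\rho\le\Lambda s$. Hence $f=f^\circ=f^*$ outside $W$, and the second term gives
$$\rho(\hat f_t,f^\circ)\le B\Lambda s^{1+\beta}/H=s/K.\tag{13}$$
By Assumption 3(a), $E_{l,T}$ occurs. Applying (10) to the event (12) proves (8).

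*Case (b): proof of (7).* Let $W=\{|\theta^{*\top}x|\le1/2\}$. The change in the loss $r\phi(a\theta^\top x)$ from $\theta^*$ to $\theta^*+w$ is
$$\ell_w(z)=-ra\,w^\top x\int_0^1\mathbb 1\{a(\theta^*+\alpha w)^\top x<1\}\,d\alpha.$$
For $x\in W$ and $|w|\le1/(2K)$, this equals $-ra\,w^\top x$. Now let $M_{t_0,t}(w)$ be the conditionally centered sum of $\ell_w(Z_i)/\pi_i(Z_i)$, and put
$$\|M\|=\sup_{0<|w|\le1/(2K)}|M(w)|/|w|.$$
Split this sum by coordinate $k$ and by whether $X_i\in W$.

- On $W$, apply Lemma 12 with $e_i=A_iR_iX_{ik}/\{K\pi_i(Z_i)\}$ and $\mathcal S=\{W\}$.
- Off $W$, apply it for each $a$ with $e_i=\mathbb 1\{A_i=a,X_i\notin W\}R_iX_{ik}/\{K\pi_i(Z_i)\}$ and $\mathcal S$ the halfspaces. The integral over $\alpha$ is bounded by the supremum over $\mathcal S$.

If $\zeta$ vanishes off $W$, then $\pi_i'=\pi_i$ there, so the hypotheses hold under $\mathbb Q$ as well. With $s_t=(t\epsilon_t)^{-1/2}$, we obtain
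$$\mathbb E(\|M_{t_0,t}\|\mid\mathcal G_{t_0})\le C_0\sqrt{t/\epsilon_t}=C_0ts_t.$$
Thus $Y_T=\|M_{0,T}\|/(Ts_T)$ satisfies (7) with $\lambda=3^{-1/2}$.

*Case (b): proof of (8).* Write $s=s_T$ and $y'=y+6C_0$. Let $\mathbf e$ be the first coordinate vector, and let $\sigma>0$ be the least eigenvalue of $\Gamma$. Set
$$\Lambda=96K^2y'/\sigma,\qquad\zeta(x)=l\Lambda s\,x^\top\Sigma^{-1}\Gamma\mathbf e\,\mathbb 1_W(x).$$
Again $|\zeta|\le1/(2K)$ for large $T$, and $T\epsilon_TP\zeta^2$ is free of $T$. On $\{Y_T\le y\}$, Doob's inequality gives $\max_{T\le t\le3T}\|M_{0,T}+M_{T,t}\|\le y'Ts$ with $\mathbb Q$-probability at least $1/2$. Work on this event.

For $t\in[2T,3T]$, put $w_t=l\Lambda s(1-T/t)\mathbf e$, so that $\Lambda s/2\le|w_t|\le2\Lambda s/3$. By (9), the perturbation adds $-P[\zeta\,w^\top x]=-l\Lambda s\,w^\top\Gamma\mathbf e$ to each conditional mean after time $T$. On the ball $|w-w_t|\le\Lambda s/(4K)$ we have $|w|\le\Lambda s$, and hence
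$$\frac1t\sum_{i\le t}\frac{\ell_w(Z_i)}{\pi_i(Z_i)}=\tfrac12(w-w_t)^\top\Gamma(w-w_t)-\tfrac12w_t^\top\Gamma w_t+\mathrm{err},$$
where $|\mathrm{err}|\le y'\Lambda s^2+o(s^2)$ uniformly.

On the boundary of the ball, the first term on the right is at least $\sigma\Lambda^2s^2/(32K^2)=3y'\Lambda s^2$. For large $T$, the ball lies in $\Theta-\theta^*$, and the criterion is larger everywhere on its boundary than at its center. By convexity, every minimizer $\hat w$ lies in the ball. For all $x\in\mathcal X$ it follows that
$$l\,\hat w^\top x\ge\Lambda s/2-\Lambda s/4>0.$$
So $\hat f_t=l$ on $\mathcal X_l$, and (10) proves (8). ∎

**Proof of Theorem 4** Take $y=2C_0/(1-\lambda)$ in Lemma 13, and put $\eta=p/(2C_0)$. Fix $l$ and $T\ge T_*$. By (7) and (8),
$$\mathbb E[(1+\eta Y_{3T})\mathbb 1(E_{l,T}^c)\mid\mathcal G_T]\le\begin{cases}1-p/2+\eta\lambda Y_T,&Y_T\le y,\\ 1+\eta\frac{1+\lambda}2Y_T,&Y_T>y.\end{cases}$$
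Both expressions are at most $\bar\lambda(1+\eta Y_T)$, where
$$\bar\lambda=\max\Big\{1-\frac p2,\ \lambda,\ \frac{1+\eta y(1+\lambda)/2}{1+\eta y}\Big\}\in[1/2,1).$$
Let $T_0=\max(T_*,\lceil Km\rceil)$ and $T_j=3^jT_0$. Since $E_{l,T_j}\in\mathcal G_{T_{j+1}}$, iteration gives
$$\mathbb P(E_{l,T_0}^c\cap\dots\cap E_{l,T_{j-1}}^c)\le\bar\lambda^j(1+\eta C_0)\le2\bar\lambda^j.$$
Suppose $E_{l,T}$ occurs with $T\ge T_0$ and $3T\le n$. Then for every $x\in\mathcal X_l$, patients $2T+1,\dots,3T$ contribute at least $T/K\ge m$ to $\sum_i\pi_i(f^*(x)\mid x)$.

Take $j=\lfloor\log_3(n/T_0)\rfloor$ and sum over $l$. This gives $\mathbb P(N_*<m)\le C\bar\lambda^j$, which holds trivially if $j\le0$. Since $T_0\le Cm$, the theorem follows with $\gamma=\log_3(1/\bar\lambda)$. ∎

## Appendix C. Proof of Lemma 5

**Proof** *Embedding.* Apply Lemma 9 successively with $\pi_1,\dots,\pi_n$, each computed from the records already generated. This produces the trial and independent exponentials $\xi_i$ with their correct joint law. The points of $\Pi$ that are used are $(Z_i,G_i(Z_i))$. Given the trial and the $\xi_i$, the unused points form a Poisson process above the graph of $G_n$. Since $g_f\ge0$, we have $\hat{\mathcal V}_m(f)\le\nu_mg_f$ for all $f$.

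Given the trial,
$$\mathbb E(e^{-G_n(z)}\mid\mathcal G_n)=\prod_i\{1+\pi_i(z)\}^{-1}\le2^{-N(z)}.$$
Also $(m-G_n)_+\le e^{m-1-G_n}$. On $\{N_*\ge2m\}$, the conditional expected number of unused points with height at most $m$ and $g_{f^*}>0$ is therefore at most
$$2e^{m-1}4^{-m}\le e^{-m/3}\le e^{-\delta}.$$
If there is no such point, then $\hat{\mathcal V}_m(f^*)=\nu_mg_{f^*}$. With $h_f=g_f-g_{f^*}=ra(f-f^*)/2$, this gives
$$\hat{\mathcal V}_m(f)-\hat{\mathcal V}_m(f^*)\le-\operatorname{Reg}(f)+(\nu_m-\nu)h_f.\tag{14}$$

*The Poisson fluctuation.* Subtract an independent copy of $\Pi$ and use Jensen's inequality. Over any subclass,
$$m\,\mathbb E\sup_f|(\nu_m-\nu)h_f|\le\mathbb E\sup_f\Big|\sum_{k\le\mathcal N}\varsigma_kh_f(Z_k')\Big|.$$
Here $\mathcal N$ is Poisson with mean $4m$, the $Z_k'$ have law $\nu/2$, and the $\varsigma_k$ are fair signs, all independent. Multiplication by the fixed function $\varsigma ra/2$ does not enlarge brackets. Conditioning on $\mathcal N$ and using Lemma 11 bounds the right side by $CJ\sqrt m$. Lemma 10 and (14) give the first value of $\tau$.

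Under Assumption 2, consider the subclass with $\rho(f,f^*)\le s$. It has envelope $\mathbb 1_{W_s}$ and satisfies $\nu h_f^2\le2s$. By Lemma 11, the expected supremum of $|(\nu_m-\nu)h_f|$ over it is at most $C\sqrt{s/m}$.

Put $s_0=(\delta/m)^{1/(1+2\beta)}\le1$. For each $k\ge0$, apply Lemma 10 with radius $2^ks_0$ and deviation parameter $\delta+k+1\le2^{k+1}\delta$. The resulting bound is $C2^ks_0^{1+\beta}$, and the failure probabilities sum to at most $e^{-\delta}$. Outside these events, for all $f$,
$$|(\nu_m-\nu)h_f|\le Cs_0^\beta\{\rho(f,f^*)\vee s_0\}\le\tfrac12\operatorname{Reg}(f)+C's_0^{1+\beta},$$
by Young's inequality and (2). Substituting in (14) gives the second value of $\tau$. ∎

## Appendix D. Proof of Theorem 1

**Proof** In both cases $\mathcal F$ is a VC class, so Lemma 5 holds with $\tau=C_1(\delta/m)^\kappa$. If $m<3\delta$, then (3) is trivial for $C\ge3$. Otherwise, (5) implies $\operatorname{Reg}(\tilde f_m)\le2\tau$, and Theorem 4 bounds $\mathbb P(N_*<2m)$. This proves (3).

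Since $\kappa<1$, there is $j_0$ with $C_1k^\kappa\le k$ for all $k\ge j_0$. Fix $j$ with $j_0\le j\le L$, and apply Lemma 5 with $(m,\delta)=(m_k,k)$ for $j\le k\le L$. Outside an event of probability
$$\mathbb P(N_*<2m_j)+\sum_{k\ge j}2e^{-k}\le C2^{-\gamma j},$$
inequality (5) holds at all these levels with $\tau=km_k^{-\kappa}$. Then $f^*\in\mathcal C_j\cap\dots\cap\mathcal C_L$, so $\tilde f\in\mathcal C_j$. Using (5) once more,
$$\operatorname{Reg}(\tilde f)\le4jm_j^{-\kappa}\le4^{j+1}n^{-\kappa}.$$
For $j>L$ this bound always holds, because $m_j<3j$ makes $4jm_j^{-\kappa}>1$. Taking the largest $j$ with $4^{j+1}\le y$ proves (4) for $y\ge4^{j_0+1}$. Enlarging $C$ covers smaller $y$. ∎

## Appendix E. Proof of Theorem 7

**Proof** (i) Let $T=\lceil n/3\rceil$, so that $n\in[2T,3T]$ for $n\ge4$. By (7), $Y_T\le2C_0$ with probability at least $1/2$. On that event, the proof of Lemma 13 shows that (13) holds at $t=n$ with conditional probability at least $p$. Then $\rho(\hat f_n,f^*)\ge s_T/K\ge s_n/K$. By (2), $\operatorname{Reg}(\hat f_n)\ge K^{-2-\beta}(n\epsilon_n)^{-\kappa}$.

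(ii) Let $P$ be uniform on $[-1,1]$, and put $s=n^{-1/(1+2\beta)}/4$. Take Bernoulli rewards with $\mu_{-1}=1/2$ and $\mu_1=1/2+\Delta_\pm$, where
$$\Delta_\pm(x)=\begin{cases}\frac14\operatorname{sign}(x\mp s)|x\mp s|^\beta,&|x|\le2s,\\ \frac14\operatorname{sign}(x)|x|^\beta,&|x|>2s.\end{cases}$$
The optimal thresholds are $\pm s$, and $|\Delta_\pm(x)|\asymp|x\mp s|^\beta$ uniformly in $n$. As in Example 1, Assumption 3(a) holds with $K=K(\beta)$.

All means lie in $[1/4,3/4]$. For any design, the chain rule bounds the divergence between the two trial laws by
$$CnP(\Delta_+-\Delta_-)^2\le C'ns^{1+2\beta}\le C'.$$
The optimal treatments are opposite on $(-s,s)$. Hence the two regrets of any rule sum to at least
$$\int_{-s}^s\min(|\Delta_+|,|\Delta_-|)\,dP\ge c's^{1+\beta}.$$
By the second inequality in (6), under one of the populations the regret is at least $c's^{1+\beta}/2$ with probability at least $e^{-C'}/4$. ∎

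## Appendix F. Proof of Corollary 8

**Proof** The training bound follows the argument of Gao et al. (2022, Theorem 7). Assumption 1 gives $|\mathbb E(R_i\mid\mathcal G_{i-1})-\mathcal V(\hat f_{i-1})|\le K\epsilon_i$, and these terms have average $O(n^{-1/2})$. The average of the martingale differences $R_i-\mathbb E(R_i\mid\mathcal G_{i-1})$ has variance at most $1/n$. The test bound is (4). ∎
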